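# A Short Convergence Proof for the Overrelaxed and Monotone Fast Iterative Shrinkage-Thresholding Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— The overrelaxed and monotone fast iterative shrinkage-thresholding algorithm (OMFISTA) minimizes the sum of a smooth convex function and a closed convex penalty. Zibetti, Helou and Pipa bounded its cost gap when a minimizer exists and four conditions on the step sizes and the decrease hold, allowing weights $\alpha_k>1$. Their proof adapts, and depends on, an earlier proof by Yamagishi and Yamada. This paper gives a self-contained proof under the same hypotheses, made of one short lemma and a one-step contraction. The idea is to apply the momentum steps of the algorithm, and only those, to a minimizer, and to compare the resulting points with the iterates. We also restore a square that is missing from the printed bound, which is false without it.**

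***Index Terms*— Iterative shrinkage-thresholding, overrelaxation, convergence rate.**

## I. Introduction

Image reconstruction from few measurements is often carried out by minimizing a data term plus a sparsity-promoting penalty:

$$\min_{\mathbf f\in\mathbb R^P}\ \Psi(\mathbf f),\qquad \Psi(\mathbf f)=\psi(\mathbf f)+\rho(\mathbf f). \tag{1}$$

Throughout, $\psi$ is convex with Lipschitz-continuous gradient, $\rho$ is proper, convex and lower semicontinuous, and $\Psi$ has a minimizer $\mathbf f^*$. In tomography, $\psi$ is typically a least squares term and $\rho$ is the $\ell_1$-norm of wavelet coefficients or of finite differences.

FISTA [2] and its monotone variant MFISTA [3] use Nesterov's momentum [4] to solve (1) with a cost gap of order $1/k^2$. Yamagishi and Yamada [5] added overrelaxation and variable step sizes, obtaining OMFISTA. Zibetti, Helou and Pipa [1] equipped it with line search and removed the restriction $\alpha_k\le1$ on its weights. Their result, [1, Th. 1], is the subject of this paper.

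The only proof of that theorem known to us is divided between two papers: [1] modifies two auxiliary statements of [5] and refers to [5] for the main argument. A related theorem, with the momentum parameters of FISTA and a different relaxation rule, is proved in full in [6]. Short proofs are available for plain FISTA [7]–[10], but they do not treat the relaxation and weights of OMFISTA.

Here, we prove the whole theorem with an argument about as long as those for plain FISTA. We write OMFISTA as a relaxed step followed by a map that scales distances by $t_k/t_{k+1}$, and we let the same maps act on $\mathbf f^*$. The expression on the right-hand side of the theorem then becomes the first term of a sequence that contracts by $(t_k/t_{k+1})^2$ at each iteration.

Section II describes the method and rewrites it, and Section III proves the theorem. Section IV compares the proof with earlier ones and credits the ideas it uses. The Appendix deals with the missing square.

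## II. Overrelaxed and Monotone FISTA

As in [1], let $\operatorname{prox}_{\beta\rho}(\mathbf u)$ be the minimizer of $\rho(\cdot)+\frac1{2\beta}\|\cdot-\mathbf u\|^2$, and let

$$Q_L(\mathbf z,\mathbf y):=\psi(\mathbf y)+\langle\nabla\psi(\mathbf y),\mathbf z-\mathbf y\rangle+\frac L2\|\mathbf z-\mathbf y\|^2+\rho(\mathbf z).$$

The parameters are $\alpha_k\ge0$ and $\beta_k,\eta_k,L_k>0$. We need $\alpha_1>0$, as otherwise (4) below is undefined. Starting from $\mathbf y_1=\mathbf f_0$ and $t_1=\alpha_1$, iteration $k\ge1$ computes

$$\mathbf z_k=\operatorname{prox}_{\beta_k\rho}\big(\mathbf y_k-\beta_k\nabla\psi(\mathbf y_k)\big), \tag{2}$$

chooses a point $\mathbf f_k$, for instance by line search, and sets

$$t_{k+1}=\frac{\alpha_1\alpha_{k+1}+\sqrt{\alpha_1^2\alpha_{k+1}^2+4t_k^2}}{2}, \tag{3}$$

$$\begin{aligned}\mathbf y_{k+1}={}&\mathbf f_k+\frac{t_k}{t_{k+1}}(\mathbf z_k-\mathbf f_k)+\frac{t_k-\alpha_1}{t_{k+1}}(\mathbf f_k-\mathbf f_{k-1})\\&+\frac{t_k}{t_{k+1}}\Big(1-\frac{\eta_k\alpha_k}{\beta_k}\Big)(\mathbf y_k-\mathbf z_k).\end{aligned} \tag{4}$$

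The convergence conditions, numbered (39)–(42) in [1], are:

$$\eta_{k+1}\le\eta_k, \tag{5}$$

$$L_{k+1}\beta_{k+1}^2-2\beta_{k+1}+\eta_{k+1}\alpha_{k+1}\le0, \tag{6}$$

$$\Psi(\mathbf z_{k+1})\le Q_{L_{k+1}}(\mathbf z_{k+1},\mathbf y_{k+1}), \tag{7}$$

$$\Psi(\mathbf f_{k+1})\le(1-\alpha_{k+1})\Psi(\mathbf f_k)+\alpha_{k+1}\Psi(\mathbf z_{k+1}). \tag{8}$$

### A. OMFISTA as a Relaxed Step Followed by Momentum

Define the relaxation factor and the relaxed point by

$$r_k:=\frac{\eta_k\alpha_k}{\beta_k},\qquad \mathbf w_k:=\mathbf y_k+r_k(\mathbf z_k-\mathbf y_k). \tag{9}$$

Condition (6) then reads $r_{k+1}\le2-L_{k+1}\beta_{k+1}$. The second and fourth terms of (4) add up to $\frac{t_k}{t_{k+1}}(\mathbf w_k-\mathbf f_k)$. Hence (4) says that $\mathbf y_{k+1}=M_k(\mathbf w_k)$, where the *momentum map* is

$$M_k(\mathbf u):=\frac{t_k\mathbf u+(t_{k+1}-\alpha_1)\mathbf f_k-(t_k-\alpha_1)\mathbf f_{k-1}}{t_{k+1}}. \tag{10}$$

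This map multiplies the difference of any two points by $t_k/t_{k+1}$.

## III. Convergence of OMFISTA

Besides convexity, we use only the optimality condition of the proximal operator [9, Th. 6.39]: if $\mathbf z=\operatorname{prox}_{\beta\rho}(\mathbf u)$, then $\rho(\mathbf z)$ is finite and

$$\rho(\mathbf x)\ge\rho(\mathbf z)+\tfrac1\beta\langle\mathbf u-\mathbf z,\mathbf x-\mathbf z\rangle\quad\text{for all }\mathbf x. \tag{11}$$

*Lemma 1: Let $\beta>0$ and $\mathbf z=\operatorname{prox}_{\beta\rho}(\mathbf y-\beta\nabla\psi(\mathbf y))$. Suppose that $\Psi(\mathbf z)\le Q_L(\mathbf z,\mathbf y)$ and $0\le r\le2-L\beta$, and let $\mathbf w=\mathbf y+r(\mathbf z-\mathbf y)$. Then, whenever $\Psi(\mathbf x)$ is finite,*

$$2r\beta\,[\Psi(\mathbf z)-\Psi(\mathbf x)]\le\|\mathbf y-\mathbf x\|^2-\|\mathbf w-\mathbf x\|^2. \tag{12}$$

*Proof:* Add (11), with $\mathbf u=\mathbf y-\beta\nabla\psi(\mathbf y)$, to $\psi(\mathbf x)\ge\psi(\mathbf y)+\langle\nabla\psi(\mathbf y),\mathbf x-\mathbf y\rangle$. This gives

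$$\Psi(\mathbf x)\ge Q_L(\mathbf z,\mathbf y)-\tfrac L2\|\mathbf y-\mathbf z\|^2-\tfrac1\beta\langle\mathbf y-\mathbf z,\mathbf z-\mathbf x\rangle.$$

Since $\Psi(\mathbf z)\le Q_L(\mathbf z,\mathbf y)$ and $L\beta\le2-r$,

$$\begin{aligned}2\beta[\Psi(\mathbf z)-\Psi(\mathbf x)]&\le\langle\mathbf y-\mathbf z,\ 2(\mathbf z-\mathbf x)+(2-r)(\mathbf y-\mathbf z)\rangle\\&=\langle\mathbf y-\mathbf z,\ \mathbf y+\mathbf w-2\mathbf x\rangle.\end{aligned}$$

Multiply by $r$. As $r(\mathbf y-\mathbf z)=\mathbf y-\mathbf w$, the right-hand side becomes the difference of squares in (12). □

*Theorem 1 ([1, Th. 1], with the square restored): Let $\mathbf f^*$ be a minimizer of (1). Let $\alpha_1>0$, $\alpha_k\ge0$ and $\beta_k,\eta_k,L_k>0$, let $\mathbf y_1=\mathbf f_0$ and $t_1=\alpha_1$, and suppose that (2)–(8) hold for all $k\ge1$. Then, for all $k\ge1$,*

$$\begin{aligned}\Psi(\mathbf f_k)-\Psi(\mathbf f^*)\le{}&\frac{4}{\big(2+\sum_{i=2}^k\alpha_i\big)^2}\,\frac{\eta_1}{\eta_k}\bigg[\Psi(\mathbf f_1)-\Psi(\mathbf f^*)\\&+\frac1{2\eta_1}\Big\|\frac{\eta_1\alpha_1}{\beta_1}\mathbf z_1+\Big(1-\frac{\eta_1\alpha_1}{\beta_1}\Big)\mathbf y_1-\mathbf f^*\Big\|^2\bigg].\end{aligned} \tag{13}$$

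*Proof:* Subtract a constant from $\psi$ so that $\Psi(\mathbf f^*)=0$. We may assume that $\Psi(\mathbf f_1)$ is finite, and then every $\Psi(\mathbf f_k)$, $k\ge1$, is finite by (8). Write $q_k:=t_k/t_{k+1}$. The quadratic equation solved by (3), and the omission of the first term under its square root, give respectively

$$q_k^2=1-\frac{\alpha_1\alpha_{k+1}}{t_{k+1}},\qquad t_{k+1}\ge t_k+\frac{\alpha_1\alpha_{k+1}}2. \tag{14}$$

Apply the momentum maps to the minimizer: let $\mathbf x_1:=\mathbf f^*$ and $\mathbf x_{k+1}:=M_k(\mathbf x_k)$. Since $\mathbf y_{k+1}=M_k(\mathbf w_k)$,

$$\mathbf y_{k+1}-\mathbf x_{k+1}=q_k(\mathbf w_k-\mathbf x_k). \tag{15}$$

By (10), the vector $t_k\mathbf x_k-(t_k-\alpha_1)\mathbf f_{k-1}$ does not depend on $k$, so it keeps its initial value $\alpha_1\mathbf f^*$. Thus

$$\mathbf x_{k+1}=\Big(1-\frac{\alpha_1}{t_{k+1}}\Big)\mathbf f_k+\frac{\alpha_1}{t_{k+1}}\mathbf f^*.$$

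This is a convex combination, because $t_{k+1}\ge t_1=\alpha_1$. Therefore $\Psi(\mathbf x_{k+1})\le(1-\alpha_1/t_{k+1})\Psi(\mathbf f_k)$. Multiplying this by $\alpha_{k+1}\ge0$, adding (8) and using (14), we get

$$\Psi(\mathbf f_{k+1})\le q_k^2\,\Psi(\mathbf f_k)+\alpha_{k+1}[\Psi(\mathbf z_{k+1})-\Psi(\mathbf x_{k+1})]. \tag{16}$$

Now let $E_k:=2\eta_k\Psi(\mathbf f_k)+\|\mathbf w_k-\mathbf x_k\|^2$, so that the bracket in (13) is $E_1/(2\eta_1)$. Multiply (16) by $2\eta_{k+1}$ and bound the last term by Lemma 1, which applies by (6) and (7), with $r_{k+1}\beta_{k+1}=\eta_{k+1}\alpha_{k+1}$. The result is

$$E_{k+1}\le2\eta_{k+1}q_k^2\,\Psi(\mathbf f_k)+\|\mathbf y_{k+1}-\mathbf x_{k+1}\|^2\le q_k^2E_k, \tag{17}$$

where the second inequality uses (5), $\Psi(\mathbf f_k)\ge0$ and (15). Consequently,

$$2\eta_k\Psi(\mathbf f_k)\le E_k\le(t_1/t_k)^2E_1.$$

By (14), $t_k/t_1\ge1+\frac12\sum_{i=2}^k\alpha_i$, and (13) follows. □

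## IV. Discussion

### A. Comparison With Earlier Proofs

Sections II-A and III contain the entire argument and use no result of [1] or [5]. We rely on [1] for the account of [5], so our detailed comparison is with [1] and with the related proof written out in [6, eqs. (24)–(50)]. The savings are the following.

1. *The relaxation is absorbed before the induction starts.* The basic estimates of [1, Lemma 1] and [6, Lemma 1] contain an inner product and a residual square. In [6], these are carried through the main argument, rearranged by a parametrized polarization identity, and finally cancelled using the step-size condition. With the relaxed point (9), the estimate is already a difference of squared distances, and condition (6) has been used up.

2. *There is no weighted combination of estimates to find.* The proof in [6] applies its estimate at two points, adds the results with weights $t_{k+1}(t_{k+1}-1)$ and $t_{k+1}$, and identifies a rescaled auxiliary vector in two ways. Here Lemma 1 is applied once, at a point generated by the algorithm's own momentum maps, and (15) holds by construction.

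3. *The weights need no lemmas of their own.* The only inequality multiplied by $\alpha_{k+1}$ is the one leading to (16), and none is multiplied by $1-\alpha_{k+1}$. The cases $\alpha_{k+1}=0$ and $\alpha_{k+1}>1$ are thus covered without extra work, and (14) replaces [1, Lemma 2].

The ingredients have precedents. For $r=1$, Lemma 1 is the usual proximal gradient inequality [2], [9, Th. 10.16]. Estimates that measure the cost at one point and the distance at an extrapolated one are familiar from hybrid proximal extragradient methods [11]. Comparison with a point between the last iterate and the minimizer goes back at least to Tseng [7] and is used in [8]–[10]. A related view of acceleration, as descent in contracted coordinates, is presented in [12, Sec. 4.5]. Finally, $t_k^2E_k$ is a multiple of the customary FISTA energy when $r_k=\alpha_k=1$ and $\mathbf f_k=\mathbf z_k$.

What we add is the reduction (9)–(10) and the coupling with the orbit of $\mathbf f^*$, which turn the general theorem into the single contraction (17). For plain FISTA, our argument uses the same inequalities as the short proof in [10, App. A] and saves only one auxiliary sequence. The simplification we claim concerns Theorem 1 in its full generality.

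### B. Recovering the MFISTA Bound

Suppose, in addition, that $\alpha_1=1$, that (6) and (7) also hold for $k=0$, and that $\Psi(\mathbf f_1)\le\Psi(\mathbf z_1)$. Lemma 1 with $\mathbf x=\mathbf f^*$ then gives $E_1\le\|\mathbf f_0-\mathbf f^*\|^2$, and (13) yields

$$\Psi(\mathbf f_k)-\Psi(\mathbf f^*)\le\frac{2\|\mathbf f_0-\mathbf f^*\|^2}{\eta_k\big(2+\sum_{i=2}^k\alpha_i\big)^2}.$$

For $\alpha_k=1$, $L_k=L$ and $\beta_k=\eta_k=1/L$, with $L$ a Lipschitz constant of $\nabla\psi$, this is the bound $2L\|\mathbf f_0-\mathbf f^*\|^2/(k+1)^2$ of [2], [3].

## V. Conclusions

This paper gave a self-contained proof of the OMFISTA bound of [1] under conditions (5)–(8), including weights larger than one. The relaxed step trades cost for squared distance, and the momentum step scales that distance by a known factor. The resulting rate is $O(1/k^2)$ whenever $\Psi(\mathbf f_1)$ is finite and $\alpha_k$ and $\eta_k$ stay bounded away from zero.

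## Appendix: The Square in the Bound

The norm in (13) is squared in equation (32) of [1], but not in the printed statement of [1, Th. 1]. The following example shows that the square is necessary.

Take $P=1$, $\psi(f)=f^2/2$, $\rho=0$, $\alpha_k=L_k=1$ and $\beta_k=\eta_k=1/2$. Let $f_0=a>0$, $f_1=0$, and $f_k=z_k$ for $k\ge2$. Conditions (5)–(8) hold, and

$$z_1=\frac a2,\qquad y_2=\frac a{2t_2},\qquad \Psi(f_2)=\frac{a^2}{32t_2^2},$$

with $t_2=(1+\sqrt5)/2$. Without the square, the bound at $k=2$ would be $2a/9$, which fails for large $a$.
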